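# Reducing the predictors below the structural dimension in abundant regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear combinations of the predictors are needed to predict a response in $[0,1]^q$ when the signal rate $h$ is large. We assume that the inverse mean is smooth and bi-Lipschitz, that the weighted errors have bounded fourth moments, and that the response density is bounded above and below. Then $q+2$ combinations give mean squared error $O(1/h)$, the Bayes rate under normal errors, whatever the structural dimension $d$. In the worst case, the best $q+1$ combinations give only order $h^{-1/2}$ and the best $q$ are inconsistent. For normal errors and fixed $d$, we find the exact worst-case limiting ratio of the best $k$-dimensional risk to the Bayes risk. For a real response and $3\le k<d$, it is $(d-2)/(k-2)$. With $p$ predictors, $n$ observations, a fixed weight matrix and $p/(nh)$ bounded, a reduction attaining the rate $1/h$ can be estimated from $q+2$ random basis functions, without estimating $d$.

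## 1. Introduction

Sufficient dimension reduction replaces a predictor vector $X\in\mathbb R^p$ by a few linear combinations that retain its information about a response $Y$. The smallest possible number of combinations is the structural dimension $d$. Sliced inverse regression [Li (1991)], principal fitted components [Cook (2007), Cook and Forzani (2008)] and cumulative slicing [Zhu, Zhu and Feng (2010)] all estimate a kernel matrix and keep its leading $d$ eigenvectors. This becomes difficult when $p$ is large [Lin, Zhao and Liu (2018)] or when $d$ is large [Huang, Tian and Lin (2023)].

Cook, Forzani and Rothman (2012), hereafter CFR, introduced *abundant* regressions, in which a signal rate $h$ grows in proportion to $p$. They showed that a sufficient reduction can then be estimated with $n<p$ and without sparsity. Prediction in abundant linear regressions was studied further by Cook, Forzani and Rothman (2013) and Cook and Forzani (2019). Although prediction is the goal in CFR, their method recovers all $d$ coordinates of the sufficient reduction. It requires that $d$ be fixed and that the user supply at least $d$ basis functions satisfying a rank condition.

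Abundance has another consequence: the sufficient reduction concentrates near a curve indexed by $Y$, or near a $q$-dimensional surface if $Y\in\mathbb R^q$. A point on such a set can be located with fewer than $d$ coordinates. We therefore ask how many linear combinations an abundant regression needs for prediction, and what is lost by keeping $k<d$ of them.

We answer in three parts, under the conditions of Section 4. First, for $k\ge q$ the worst-case risk of the best $k$ combinations has order
$$h^{-\min\{1,(k-q)/2\}},$$
with constants free of $d$ and $p$. Second, for normal errors and fixed $d>k\ge q$, the worst-case limiting ratio of this risk to the Bayes risk is exactly $(d-q-1)/(k-q-1)$ when $k\ge\min\{q+3,2q+1\}$, and is infinite otherwise. Third, when $p/(nh)$ is bounded, the CFR estimator with a fixed weight matrix attains the rates if its basis functions are $k>q$ independent Brownian sheets.

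The closest earlier work concerns projections of manifolds. A generic projection of rank $2q+1$ is an embedding [Whitney (1936), Sauer, Yorke and Casdagli (1991)], which gives the rate $1/h$ for a single fixed surface. Stable embeddings with more coordinates were obtained by Baraniuk and Wakin (2009) and Eftekhari and Wakin (2015). Without noise, $q+1$ generic coordinates identify almost every point [Alberti et al. (2019), Barański, Gutman and Śpiewak (2020)], and the inverse is pointwise Hölder with every exponent below one [Barański, Gutman and Śpiewak (2023)]. For generic delay maps, Schroer et al. (1998) conjectured that the mass of points ambiguous at resolution $\sigma$ scales as $\sigma^{k-q}$. Barański, Gutman and Śpiewak (2022) proved the upper bound with an arbitrarily small loss in the exponent. Pakrooh et al. (2015) showed that uniform random compression of complex normal data multiplies the Cramér–Rao bound by $(d-q)/(k-q)$ on average. Our constant is the real analogue of theirs.

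We build on these ideas, but our bounds concern the actual mean squared error, to which both local errors and rare distant errors contribute. They have no loss in the exponent, and the threshold $q+2$ is below the embedding dimension $2q+1$ whenever $q\ge2$. The lower bounds hold for every linear reduction, including one chosen with full knowledge of the model.

Section 2 gives the model, Section 3 the estimator and Section 4 the standing conditions. Rates are in Section 5 and exact constants in Section 6. Section 7 is a discussion, and all proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_B$ for the orthogonal projection onto $\operatorname{span}(B)$. Inequalities between symmetric matrices refer to the semidefinite order, and those between vectors are coordinatewise. Coordinate vectors are denoted by $e_i$. Positive constants $c$ and $C$ may change from line to line.

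## 2. Model

### 2.1. Inverse regression model

Let $Y$ have density $w$ on $\mathcal Y=[0,1]^q$, and write
$$X=m(Y)+\varepsilon,\qquad \mathrm E(\varepsilon\mid Y)=0. \tag{2.1}$$
Let $d\le p$ be the dimension of the span of the differences $m(y)-m(y')$. With $\Gamma\in\mathbb R^{p\times d}$ a basis matrix for this span, the model takes the form used by CFR,
$$X=\mu+\Gamma\xi(Y)+\varepsilon. \tag{2.2}$$
By *normal errors* we mean that $\varepsilon\sim N(0,\Delta)$, with $\Delta>0$, independently of $Y$. In that case $d$ is the structural dimension, and
$$R(X)=(\Gamma^T\Delta^{-1}\Gamma)^{-1}\Gamma^T\Delta^{-1}(X-\mu)$$
is a minimal sufficient linear reduction.

### 2.2. Prediction risk

For $A\in\mathbb R^{p\times k}$, define
$$L(A)=\mathrm E\|Y-\mathrm E(Y\mid A^TX)\|^2,\qquad L_k=\inf_{A\in\mathbb R^{p\times k}}L(A).$$
The sequence $L_k$ is nonincreasing, and $L_p$ is the Bayes risk. With normal errors, $L_d=L_p$.

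## 3. Estimation

### 3.1. The reduction and the choice of $f$

Let $(Y_i,X_i)$, $i=1,\dots,2n$, be independent observations. Given a nonstochastic $p\times p$ weight matrix $W\ge0$ and basis functions $f=(f_1,\dots,f_k)^T$, we use the first $n$ observations to form
$$\widehat A=\frac1n\,W\sum_{i=1}^n(X_i-\bar X)f(Y_i)^T. \tag{3.1}$$
Whenever the CFR estimator with these basis functions and working dimension $k$ is defined, it is a one-to-one affine function of $\widehat A^TX$. Their rank condition necessarily fails when $k<d$.

We take $f_1,\dots,f_k$ to be independent Brownian sheets, generated independently of the data. Each is a centered Gaussian process with covariance
$$\prod_{a=1}^q\min(y_a,y_a')=\int_{\mathcal Y}1\{y\ge u\}\,1\{y'\ge u\}\,du. \tag{3.2}$$
For a real response these are Brownian motions. Given the data, the columns of $\widehat A$ are independent normal vectors whose covariance is a weighted cumulative slicing matrix. The method thus draws random directions from the kernel matrix instead of extracting its eigenvectors.

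### 3.2. Prediction

Let $(Y_N,X_N)$ be a new observation. Among the second $n$ observations, let $i^*$ minimize $\|\widehat A^T(X_i-X_N)\|$, with ties broken uniformly at random. We predict $Y_N$ by $\widehat Y_N=Y_{i^*}$.

## 4. Standing conditions

Fix a signal rate $h\ge1$, put $g=h^{-1/2}W^{1/2}m$, and let $J(y)\in\mathbb R^{p\times q}$ be the derivative of $g$. We assume that, for a constant $K$ and all $y,y'\in\mathcal Y$:

- **(C.1)** $\|g(y)-g(y')\|\ge\|y-y'\|$.
- **(C.2)** $\|J(y)\|\le K$ and $\|J(y)-J(y')\|\le K\|y-y'\|$.
- **(C.3)** $\mathrm E\{(a^TW^{1/2}\varepsilon)^4\mid Y\}\le K$ for every unit vector $a$.
- **(C.4)** $K^{-1}\le w(y)\le K$.

Condition (C.1) says that the signal separating any two responses accumulates at rate $h$. As in CFR, the regression is abundant when $h\asymp p$. In their setting $d$ is fixed and $\Gamma^TW\Gamma/h$ has a positive definite limit. If $\xi$ is a smooth embedding, (C.1) and (C.2) then hold for large $p$, after multiplying $h$ by a constant. With normal errors, (C.3) amounts to a bound on $\|W^{1/2}\Delta W^{1/2}\|$.

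The conditions do not restrict $d$. Each predictor may have its own mean function, so that $d=p$. In limits, $q$, $k$ and $K$ are fixed while everything else may vary. Following CFR, we write $\kappa=\{p/(nh)\}^{1/2}$.

## 5. Rates for arbitrary $d$

### 5.1. Population reductions

For $k>q$, put $\alpha=\min\{2,k-q\}$.

**Proposition 5.1.** *Assume (C.1)–(C.4).*

(i) *If $k>q$, then $L_k\le Ch^{-\alpha/2}$, where $C$ depends only on $q$, $k$ and $K$.*

(ii) *If the errors are normal and $W=\Delta^{-1}$, then $L_p\ge c/h$, where $c$ depends only on $q$ and $K$.*

(iii) *There are constants $K_0$ and $c$, depending only on $q$, with the following property. For each $k\in\{q,q+1\}$, $p>k$ and $h\ge1$, some model as in (ii), with $K=K_0$ and $d=k+1$, has $L_k\ge ch^{-(k-q)/2}$.*

Thus $q+2$ is the smallest number of combinations that always attains the Bayes rate. For a real response, the worst-case risks with one, two and three combinations have orders $1$, $h^{-1/2}$ and $h^{-1}$.

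For intuition, note that the projected surface may cross itself along a set of codimension $k-q$. The noise has size $h^{-1/2}$, so a fraction of order $h^{-(k-q)/2}$ of the observations can be assigned to the wrong sheet. These incur errors of order one. Their contribution falls to the order $1/h$ of the ordinary errors when $k-q=2$.

### 5.2. Estimated reductions

**Proposition 5.2.** *Assume (C.1)–(C.4), $k>q$ and $\kappa=O(1)$. Then, as $n\to\infty$:*

(i) $L(\widehat A)=O_p(h^{-\alpha/2})$.

(ii) $\mathrm E\{\|\widehat Y_N-Y_N\|^2\mid\widehat A\}=O_p(h^{-\alpha/2}+n^{-\alpha/q})$.

The requirement $\kappa=O(1)$ is also a standing condition in CFR. Here $\kappa$ need not tend to zero, because we do not need $\operatorname{span}(\widehat A)$ to converge. The requirement holds automatically in an abundant regression.

**Corollary 5.1.** *Assume (C.1)–(C.4) with $q=1$ and $h\asymp p$, and take $k=3$. However slowly $n\to\infty$, we have $L(\widehat A)=O_p(p^{-1})$, and the conditional mean squared error of $\widehat Y_N$ is $O_p(p^{-1}+n^{-2})$.*

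### 5.3. Leading eigenvectors

No fixed number of leading eigenvectors has this property for all $K$. Given $k$, let $Y$ be uniform on $[0,1]$, take normal errors with $\Delta=I_p$, let $\Gamma^T\Gamma=hI_{k+1}$, and set
$$\xi(y)=(k\cos2\pi y,\ \dots,\ k\cos2\pi ky,\ y-1/2)^T.$$
In these coordinates, the kernel matrix $\operatorname{var}\xi(Y)$ is diagonal with entries $k^2/2,\dots,k^2/2,1/12$. The cumulative slicing matrix is also diagonal, with entries $k^2/(8\pi^2j^2)$, $j\le k$, followed by $1/120$.

In both cases the leading $k$ eigenvectors select the cosines, which are unchanged by $y\mapsto1-y$. The conditional mean of $Y$ given that reduction is therefore $1/2$ for every $h$. By Proposition 5.2, three random directions from (3.1) attain the rate $1/h$ in the same model when $\kappa=O(1)$.

## 6. Normal errors and fixed $d$

In this section, model (2.2) has normal errors, and $d$, $\xi$ and $w$ are fixed. We let $h\to\infty$ with $\Gamma^T\Delta^{-1}\Gamma/h\to G>0$. We call the model *regular* if $\xi$ is bi-Lipschitz with a Lipschitz derivative and $w$ is bounded away from zero and infinity.

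### 6.1. Limiting risk

Let $H(y)=G^{1/2}D\xi(y)\in\mathbb R^{d\times q}$. For orthogonal projections $P$ on $\mathbb R^d$, define
$$V(P)=\mathrm E\operatorname{tr}\big[\{H(Y)^TPH(Y)\}^{-1}\big],\qquad V_k=\min_{\operatorname{rank}P=k}V(P).$$
The trace is taken to be infinite when the matrix is singular. The minimum exists by Fatou's lemma and compactness. Put
$$k_q=\min\{q+3,\,2q+1\}.$$

**Proposition 6.1.** *In a regular model, $hL_p\to V_d$. If $k_q\le k\le d$, then $hL_k\to V_k$.*

The best subspace is therefore governed by the derivatives of the inverse mean, whereas the usual kernel matrices measure its variance. The next result gives the largest possible cost of keeping $k$ coordinates.

**Proposition 6.2.** *Let $q\le k<d$. With the supremum taken over regular models having these values of $q$ and $d$,*
$$\sup\ \limsup_{h\to\infty}\frac{L_k}{L_p}=
\begin{cases}\dfrac{d-q-1}{k-q-1},&k\ge k_q,\\[2mm] \infty,&k<k_q.\end{cases}$$

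For $q\ge2$ there are thus two thresholds. With $q+2$ combinations the rate is optimal, but self-intersections can make the constant arbitrarily large. With $q+3$, the constant is bounded in terms of $d$ and $q$ alone. For a real response, both thresholds equal three.

### 6.2. A real response

For $q=1$, the constant for three combinations is determined within a factor of three by a convex program. Define
$$V^*=\inf_{S\ge0,\ \operatorname{tr}S=1}\mathrm E\big[\{H(Y)^TSH(Y)\}^{-1}\big].$$
Let $\Theta$ be the total curvature of $G^{1/2}\xi$, that is, the length of the path $y\mapsto H(y)/\|H(y)\|$.

**Proposition 6.3.** *In a regular model with $q=1$ and $d\ge3$, we have $V^*/3\le V_3\le V^*$ and*
$$\lim_{h\to\infty}L_3/L_p\le\min\{d-2,\ 2+2\Theta/\pi\}.$$

## 7. Discussion

Under our conditions, the number of linear combinations needed to predict at the Bayes rate is set by the dimension of the response. The structural dimension affects only the constant. The reductions are generally not sufficient, so they do not replace the central subspace when the whole conditional distribution is of interest.

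Condition (C.1) is a real restriction. It excludes regressions in which distinct responses have the same inverse mean. The estimation results treat nonstochastic weights and give rates only: we do not claim that (3.1) attains $V_k$, or that the nearest neighbor term $n^{-\alpha/q}$ is optimal.

## Appendix: Proofs

Put $\sigma=h^{-1/2}$ and
$$U=\sigma W^{1/2}X=g(Y)+\sigma W^{1/2}\varepsilon.$$
Let $\mathcal V$ be the set of normalized secants $\{g(y')-g(y)\}/\|y'-y\|$, $y'\ne y$. Throughout, $B$ has $k$ independent $N(0,S)$ columns, where $S\ne0$, and $\bar B=B/\|B\|_F$.

### A.1. Preparatory lemmas

**Lemma A.1.** *If $v^TSv>0$, then for all $\delta>0$,*
$$\Pr(\|\bar B^Tv\|\le\delta)\le C_k\,\delta^k\,(\operatorname{tr}S/v^TSv)^{k/2}.$$

*Proof.* Scale so that $\operatorname{tr}S=1$. Put $x=v^TSv$ and $\zeta=B^Tv/\sqrt x\sim N(0,I_k)$. Then
$$B=Sv\,\zeta^T/\sqrt x+B', \tag{A.1}$$
where $B'$ is independent of $\zeta$ and has independent $N(0,S-Svv^TS/x)$ columns. Since $\|Sv\|^2\le x$, we have $\|B\|_F\le\|\zeta\|+\|B'\|_F$.

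The claim is trivial for $\delta>\sqrt x/2$. For smaller $\delta$, the event implies $\|\zeta\|\le2\delta\|B'\|_F/\sqrt x$. This has probability at most $C_k(\delta/\sqrt x)^k\,\mathrm E\|B'\|_F^k$. The last moment is bounded in terms of $k$, because the column covariance has trace at most one. ∎

The largest error compatible with a perturbation of size $t$ is
$$\omega(y,t)=\max\big\{\|y'-y\|:\ y'\in\mathcal Y,\ \|\bar B^T\{g(y')-g(y)\}\|\le t\big\}.$$

**Lemma A.2.** *Assume (C.2), $k>q$, and that for some $a>0$,*
$$v^TSv\ge a\operatorname{tr}S\quad\text{for all }v\in\mathcal V. \tag{A.2}$$
*Then the following hold for all $y\in\mathcal Y$ and $t>0$, with $C=C(q,k,K,a)$.*

(i) $\mathrm E\,\omega(y,t)^2\le Ct^\alpha$.

(ii) *If $k\ge q+3$, then $\mathrm E\,\omega(y,t)^{5/2}\le Ct^{5/2}$.*

(iii) *If $k\ge2q+1$, then $\inf_{v\in\mathcal V}\|\bar B^Tv\|>0$ almost surely.*

*Proof.* Write $y'=y+s\theta$ with $\|\theta\|=1$. The corresponding secant is
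$$v(y,s,\theta)=\int_0^1J(y+us\theta)\,\theta\,du,$$
which is Lipschitz in $(y,s,\theta)$ with a constant depending only on $q$ and $K$. Hence, for $\delta\le1$,
$$\mathcal V\text{ contains a $\delta$-net of size at most }C\delta^{-2q}. \tag{A.3}$$
Since $\|\bar B\|\le1$, Lemma A.1 and a union bound give $\Pr(\inf_{\mathcal V}\|\bar B^Tv\|<\delta)\le C\delta^{k-2q}$. This proves (iii).

For (i) and (ii) we may assume $t\le\sqrt q$, since $\omega\le\sqrt q$. Fix $y$, and put $\ell=k-q$, $\rho_j=2^jt$ and $\delta_j=2^{-j}$ for $j\ge0$. If $\rho_j\le\omega(y,t)<2\rho_j$, then some secant $v(y,s,\theta)$ with $\rho_j\le s<2\rho_j$ satisfies $\|\bar B^Tv\|\le\delta_j$. The secants from $y$ with $s$ in this range contain a $\delta_j$-net of size at most $C(1+\rho_j/\delta_j)\delta_j^{1-q}$. By Lemma A.1,
$$\Pr\{\rho_j\le\omega(y,t)<2\rho_j\}\le C(\delta_j^{\ell+1}+\rho_j\delta_j^\ell). \tag{A.4}$$
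Consequently,
$$\mathrm E\,\omega(y,t)^2\le t^2+C\sum_{j:\,\rho_j\le\sqrt q}\rho_j^2(\delta_j^{\ell+1}+\rho_j\delta_j^\ell).$$
Recall that $\rho_j\delta_j=t$. If $\ell=1$, the $j$th term is at most $Ct\rho_j$. If $\ell\ge2$, it is at most $t^2(\delta_j+\rho_j)$. Summing the geometric series proves (i).

If $\ell\ge3$, the right side of (A.4) is at most $C\delta_j^3$. Then (ii) follows from $\rho_j^{5/2}\delta_j^3=t^{5/2}2^{-j/2}$. ∎

**Lemma A.3.** *Under the conditions of Lemma A.2, let $Y$ be independent of $B$, and let $\Lambda\ge0$ satisfy $\mathrm E(\Lambda^4\mid B,Y)\le K'$. Then $\mathrm E\,\omega(Y,t\Lambda)^2\le Ct^\alpha$. If $k\ge q+3$, then also $\mathrm E\,\omega(Y,t\Lambda)^{5/2}\le Ct^{5/2}$. Here $C$ may also depend on $K'$.*

*Proof.* For $r\in\{2,5/2\}$, monotonicity gives
$$\omega(Y,t\Lambda)^r\le\omega(Y,t)^r+\sum_{j\ge0}1\{\Lambda>2^j\}\,\omega(Y,2^{j+1}t)^r.$$
Given $(B,Y)$, the $j$th indicator has mean at most $K'2^{-4j}$. Apply Lemma A.2 and sum. ∎

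Define the cumulative slicing matrix $S_0$ by
$$b(u)=\operatorname{cov}\{g(Y),1\{Y\ge u\}\},\qquad S_0=\int_{\mathcal Y}b(u)b(u)^T\,du.$$

**Lemma A.4.** *Under (C.1), (C.2) and (C.4), $\operatorname{tr}S_0\le qK^2$, and $v^TS_0v\ge c_0(q,K)>0$ for all $v\in\mathcal V$.*

*Proof.* The trace bound holds because $g(\mathcal Y)$ has diameter at most $K\sqrt q$.

For $v\in\mathcal V$, put $\psi=v^T\{g-\mathrm Eg(Y)\}$. Then
$$v^TS_0v=\int_{\mathcal Y}\Big(\int_{y\ge u}\psi(y)w(y)\,dy\Big)^2du.$$
Since $\|v\|\le K$, the function $\psi$, its gradient and the Lipschitz constant of its gradient are bounded in terms of $q$ and $K$. At the points defining $v$, we have $\psi(y')-\psi(y)=\|v\|^2\|y'-y\|$. So $\sup\|\nabla\psi\|\ge1$ by (C.1).

Suppose that $v^TS_0v\to0$ along some sequence of models and secants, with $p$ unrestricted. Along a subsequence, $\psi$ converges in $C^1$ by the Arzelà–Ascoli theorem, and $w$ converges weakly in $L^2$. The limits satisfy $\sup\|\nabla\psi\|\ge1$ and $w\ge1/K$. By bounded convergence and continuity in $u$, they also satisfy $\int_{y\ge u}\psi w=0$ for every $u$. Orthants determine a signed measure, so $\psi w=0$ almost everywhere. This is a contradiction. ∎

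### A.2. Proofs of Propositions 5.1(i) and 5.2

*Proposition 5.1(i).* Let $B$ be independent of $(Y,X)$ and let $S$ satisfy (A.2). Put $\eta=\bar B^TW^{1/2}\varepsilon$. By (C.3), Minkowski's inequality and $\|\bar B\|_F=1$, we have $\mathrm E(\|\eta\|^4\mid B,Y)\le K$.

Let $\widetilde Y$ be a measurable minimizer of $\|\bar B^T\{U-g(y)\}\|$ over $\mathcal Y$. Comparison with $y=Y$ gives $\|\bar B^T\{g(\widetilde Y)-g(Y)\}\|\le2\sigma\|\eta\|$. Thus $\|\widetilde Y-Y\|\le\omega(Y,2\sigma\|\eta\|)$, and Lemma A.3 yields
$$\mathrm E\,L(W^{1/2}B)\le C\sigma^\alpha. \tag{A.5}$$
Take $S=S_0$ and use Lemma A.4. ∎

*Proposition 5.2(i).* We have $\widehat A=h^{1/2}W^{1/2}B$ with $B=n^{-1}\sum_{i\le n}(U_i-\bar U)f(Y_i)^T$. By (3.2), given the first sample, the columns of $B$ are independent $N(0,S_n)$, where
$$S_n=\int b_n(u)b_n(u)^T\,du,\qquad b_n(u)=\frac1n\sum_{i\le n}1\{Y_i\ge u\}(U_i-\bar U).$$
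We verify (A.2) for $S_n$. Write $U_i-\bar U=(U_i-\mathrm EU)-(\bar U-\mathrm EU)$. Bounding the two contributions separately gives, for fixed $v$ and $u$,
$$\mathrm E[v^T\{b_n(u)-b(u)\}]^2\le4\operatorname{var}(v^TU)/n. \tag{A.6}$$
Let $D^2=\int\|b_n-b\|^2$. Summing (A.6) over an orthonormal basis gives
$$\mathrm ED^2\le4(qK^2/n+\sqrt K\kappa^2)=O(1).$$
In particular, $\operatorname{tr}S_n\le2qK^2+2D^2=O_p(1)$.

The seminorm $Q(v)=[\int\{v^T(b_n-b)\}^2]^{1/2}$ satisfies $Q(v)\le D\|v\|$. By (A.6), $\mathrm EQ(v)^2\le C/n$ for $v\in\mathcal V$. The net (A.3) therefore gives
$$\mathrm E\sup_{v\in\mathcal V}Q(v)^2\le C(\delta^{-2q}/n+\delta^2),$$
which tends to zero for $\delta=n^{-1/(2q+2)}$.

Now $(v^TS_nv)^{1/2}\ge c_0^{1/2}-Q(v)$ on $\mathcal V$. Hence, for each $\gamma>0$, there is an $a>0$ such that $S_n$ is nonzero and satisfies (A.2) with probability at least $1-\gamma$ for all large $n$. On this event, apply (A.5) conditionally and use Markov's inequality. ∎

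*Proposition 5.2(ii).* Condition on a first sample for which (A.2) holds. The index $i^*$ is the nearest neighbor of $\bar B^TU_N$ among the points $\bar B^TU_i=\bar B^Tg(Y_i)+\sigma\eta_i$ of the second sample. Let $Y_j$ be the response in that sample nearest to $Y_N$. Comparing $i^*$ with $j$ gives
$$\|\bar B^T\{g(Y_{i^*})-g(Y_N)\}\|\le z+\sigma\|\eta_{i^*}\|,$$
where $z=K\|Y_j-Y_N\|+\sigma\|\eta_j\|+2\sigma\|\eta_N\|$. Considering which of the two terms on the right is larger, we obtain
$$\|Y_{i^*}-Y_N\|^2\le\omega(Y_N,2z)^2+\omega(Y_{i^*},2\sigma\|\eta_{i^*}\|)^2. \tag{A.7}$$

By (C.4), $\Pr(\|Y_j-Y_N\|>s\mid Y_N)\le e^{-cns^q}$. Since $j$ depends only on the responses, it follows that $\mathrm E(z^4\mid B,Y_N)\le C(\sigma+n^{-1/q})^4$. Lemma A.3 bounds the mean of the first term in (A.7) by $C(\sigma+n^{-1/q})^\alpha$.

For the second term we use the argument of Stone (1977). Let each of the $n+1$ reduced points choose its nearest neighbor, and consider any one point. The points that choose it and differ from it are seen from it at mutual angles of at least $60^\circ$. The points that coincide with it contribute at most one choice on average. So the expected number of points choosing it, given the configuration, is at most $C_k$.

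Exchangeability given $B$ now yields
$$\mathrm E\,\omega(Y_{i^*},2\sigma\|\eta_{i^*}\|)^2\le C_k\,\mathrm E\,\omega(Y_N,2\sigma\|\eta_N\|)^2\le C\sigma^\alpha.$$
Markov's inequality completes the proof. ∎

### A.3. Proofs of Propositions 5.1(ii) and 6.1

*Canonical form.* Assume normal errors and put $M=\Gamma^T\Delta^{-1}\Gamma$. Then $R\mid Y\sim N(\xi(Y),M^{-1})$, and $X-\mu-\Gamma R$ is independent of $(Y,R)$. So $A^T(X-\mu)$ equals $(\Gamma^TA)^TR$ plus independent noise, and $L_k$ is the best risk among $k$-dimensional linear reductions of $R$.

Decreasing $M$ amounts to adding independent noise to $R$, which cannot decrease $L_k$. For every $\gamma>0$, we eventually have $(1-\gamma)hG\le M\le(1+\gamma)hG$. For Section 6 it therefore suffices to treat $M=hG$, that is,
$$U=g(Y)+\sigma Z,\qquad Z\sim N(0,I_d),\qquad g=G^{1/2}\xi,\qquad J=H. \tag{A.8}$$
It also suffices to consider reductions $PU$ with $P$ an orthogonal projection of rank $k$.

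*Lower bounds.* We use a weighted van Trees inequality [see Gill and Levit (1995)], which we derive directly. Let $p_y$ be the density of $PU$ given $Y=y$, and let $\widetilde Y=\mathrm E(Y\mid PU)$. Let $\phi$ be a smooth vector field supported in the interior of $\mathcal Y$. Integration by parts gives, for each coordinate $a$,
$$\int\phi_a=\iint\{\widetilde Y_a(t)-y_a\}\operatorname{div}_y\{\phi(y)p_y(t)\}\,dy\,dt.$$
The score $\nabla_y\log p_y$ has mean zero and covariance $hJ^TPJ$. By the Cauchy–Schwarz inequality,
$$\Big(\int\phi_a\Big)^2\le\mathrm E(\widetilde Y_a-Y_a)^2\int\frac{(\operatorname{div}\phi)^2+h\,\phi^TJ^TPJ\phi}{w}. \tag{A.9}$$
The same calculation applies to $U=\sigma\Delta^{-1/2}X\in\mathbb R^p$ with $P=I_p$. One fixed $\phi$ with $\int\phi_1\ne0$ then proves Proposition 5.1(ii).

Return to (A.8). Choose a sequence $h\to\infty$ along which $hL_k$ tends to its lower limit, and projections $P_h$ with risk at most $L_k+h^{-2}$. Passing to a subsequence, assume $P_h\to P$. For $\lambda>0$, (A.9) gives
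$$\liminf h\,\mathrm E(\widetilde Y_a-Y_a)^2\ge\frac{(\int\phi_a)^2}{\int\phi^T(H^TPH+\lambda I)\phi/w}.$$
By density, this holds for every nonzero $\phi\in L^2$. Take $\phi=w(H^TPH+\lambda I)^{-1}e_a$, sum over $a$, and let $\lambda\downarrow0$. We obtain
$$\liminf hL_k\ge V(P)\ge V_k.$$

*An upper bound from random projections.* Let $S>0$ and $k_q\le k\le d$. We claim that
$$\limsup hL_k\le\mathrm E\,V(P_B). \tag{A.10}$$
Condition (A.2) holds because $g$ is bi-Lipschitz. Put $P=P_B$, and now let $\widetilde Y$ minimize $\|P\{U-g(y)\}\|$. Since $\|\bar B^Tv\|\le\|Pv\|$, we have $\|\widetilde Y-Y\|\le\omega(Y,2\sigma\|Z\|)$.

Almost surely, $Y$ is interior and $PH(Y)$ has rank $q$. Also, $\omega(Y,t)\downarrow0$ as $t\downarrow0$ almost surely, by Lemma A.2(i). Hence $\widetilde Y\to Y$, and the rank condition gives $\widetilde Y-Y=O(\sigma)$. Expanding the normal equations $H(\widetilde Y)^TP\{U-g(\widetilde Y)\}=0$ shows that, with $H=H(Y)$,
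$$(\widetilde Y-Y)/\sigma\to(H^TPH)^{-1}H^TPZ\quad\text{almost surely.}$$
Given $B$, the squared norm of this limit has mean $V(P)$.

If $k\ge q+3$, Lemma A.3 makes $\|\widetilde Y-Y\|^2/\sigma^2$ uniformly integrable jointly in $(B,Y,Z)$. Since $L_k$ is at most the risk averaged over $B$, (A.10) follows.

If $k\ge2q+1$, Lemma A.2(iii) gives $\|\widetilde Y-Y\|\le C_B\sigma\|Z\|$ for almost every $B$. Dominated convergence gives $\limsup hL_k\le V(P_B)$ for those $B$, and (A.10) follows again. The same domination applies with $P=I_d$ for any $d$. Together with the lower bound, it proves $hL_p\to V_d$.

*Approaching the best projection.* Let $P_0$ attain $V_k$, which we may assume finite. Take $S=P_0+\tau^2(I-P_0)$ with $0<\tau\le1$, and write $B=S^{1/2}B_0$ for a standard normal matrix $B_0$. Then $P_B\to P_0$ almost surely as $\tau\to0$.

Fix $y$ such that $H^TP_0H>0$. Since $P_B\ge BB^T/\|B_0\|_F^2$ and $S\ge P_0$,
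$$\operatorname{tr}\{(H^TP_BH)^{-1}\}\le\|B_0\|_F^2\,\operatorname{tr}(\Omega^{-1})\,\operatorname{tr}\{(H^TP_0H)^{-1}\},$$
where $\Omega=(H^TSH)^{-1/2}H^TBB^TH(H^TSH)^{-1/2}$ is standard Wishart with $k$ degrees of freedom.

Each diagonal entry of $\Omega^{-1}$ is distributed as $1/\chi^2_{k-q+1}$, and $k-q+1\ge3$. It therefore has all positive moments of order below $3/2$. By Hölder's inequality, $\|B_0\|_F^2\operatorname{tr}(\Omega^{-1})$ is bounded in $L^{5/4}$, uniformly in $\tau$ and $y$. Uniform integrability in $B_0$, followed by dominated convergence in $y$, gives $\mathrm EV(P_B)\to V_k$. With (A.10), this proves Proposition 6.1. ∎

### A.4. Proofs of Propositions 5.1(iii) and 6.2

The extremal models are surfaces with prescribed flat pieces.

**Lemma A.5.** *Let $d>q$. Let $D_1,\dots,D_\nu$ be disjoint closed balls in $\mathcal Y$, and let $\iota_j:D_j\to\mathbb R^d$ be affine isometries with disjoint images. Then some smooth bi-Lipschitz map $g:\mathcal Y\to\mathbb R^d$ equals $\iota_j$ on $D_j$ for every $j$.*

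*Proof.* We use the disc theorem [Hirsch (1976), Chapter 8, Theorem 3.1]: any two smooth embeddings of a closed $q$-ball into a connected boundaryless manifold of dimension greater than $q$ differ by a compactly supported diffeomorphism of that manifold.

Regard $\mathcal Y$ as a subset of $\mathbb R^d$. Suppose that a compactly supported diffeomorphism $\Psi$ of $\mathbb R^d$ equals $\iota_i$ on $D_i$ for $i<j$. Then $\Psi|_{D_j}$ and $\iota_j$ both take values in $\mathbb R^d\setminus\bigcup_{i<j}\iota_i(D_i)$. This open set is connected, being the complement of finitely many disjoint compact convex sets in dimension at least two. Apply the disc theorem there, extend the resulting diffeomorphism by the identity, and compose it with $\Psi$. After $\nu$ steps, restrict to $\mathcal Y$. ∎

We use this $g$ in (A.8), with balls of equal radius. The density $w$ is a mixture, with weight $1-\gamma$ on the uniform distribution on $\bigcup D_j$ and weight $\gamma\in(0,1/2]$ on the uniform distribution on $\mathcal Y$. The model is regular. Since $H^TH=I_q$ on the balls, for fixed $g$ we have
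$$V_d\to q\quad\text{as }\gamma\to0. \tag{A.11}$$

**Lemma A.6.** *Let $q\le k\le2q$ and $k<d$. There are $c,\beta_0>0$, depending only on $q$ and $d$, such that for each $0<\beta\le\beta_0$ some $g$ of this form satisfies*
$$L_k\ge c(\sigma/\beta)^{k-q}\quad\text{for all }\sigma\le\beta\text{ and }\gamma\le1/2.$$

*Proof.* For each set $I\subset\{1,\dots,d\}$ of size $k$, choose an index $i\notin I$. Also choose a partition $I=I_0\cup I_1\cup I_2$ into sets of sizes $2q-k$, $k-q$ and $k-q$. Writing $\mathbb R^I$ for a coordinate subspace, define two $q$-dimensional discs,
$$z_I+\{x\in\mathbb R^{I_0\cup I_1}:\|x\|\le2\sqrt q\beta\},\qquad z_I+\beta e_i+\{x\in\mathbb R^{I_0\cup I_2}:\|x\|\le2\sqrt q\beta\}.$$
They differ in coordinate $i$, so they are disjoint. Place the points $z_I$ far enough apart that all $2\binom dk$ discs are disjoint.

Apply Lemma A.5 with these discs as images, using balls in $\mathcal Y$ with fixed centers. If $\beta_0$ is small, the balls are separated by some $\delta_0(q,d)>0$, and $w\ge c\beta^{-q}$ on them.

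Consider any reduction $OU$, where $O\in\mathbb R^{k\times d}$ has orthonormal rows. Choose $I$ to maximize the absolute value of the corresponding $k\times k$ minor of $O$. By Cramer's rule, $Oe_i=Ou$ for some $u=(u_0,u_1,u_2)\in\mathbb R^I$ with entries in $[-1,1]$. For $(x,s)\in[0,\beta]^{2q-k}\times[0,\sigma]^{k-q}$, put
$$z=z_I+(x+\beta u_0,\ s+\beta u_1,\ 0),\qquad z'=z_I+\beta e_i+(x,\ 0,\ s-\beta u_2).$$
These points lie in the two discs belonging to $I$. Moreover, $z-z'=\beta(u-e_i)+(0,s,-s)$, so
$$\|O(z-z')\|\le\sqrt{2q}\,\sigma.$$

The preimages $y=g^{-1}(z)$ and $y'=g^{-1}(z')$ are at least $\delta_0$ apart. The conditional laws of $OU$ at these two responses are $N(Oz,\sigma^2I_k)$ and $N(Oz',\sigma^2I_k)$. The integral of the minimum of their densities is bounded below by a positive constant depending only on $q$. For any predictor $\widetilde Y$ based on $OU$, it follows that
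$$\mathrm E_y\|\widetilde Y-y\|^2+\mathrm E_{y'}\|\widetilde Y-y'\|^2\ge c\delta_0^2.$$
Both $(x,s)\mapsto y$ and $(x,s)\mapsto y'$ preserve volume. Integrating over $(x,s)$ bounds the risk below by $c\beta^{-q}\beta^{2q-k}\sigma^{k-q}$. ∎

*Proposition 5.1(iii).* Use Lemma A.6 with $d=k+1$, $\beta=\beta_0$ and $\gamma=1/2$. Let $\lambda$ be the lower Lipschitz constant of the resulting $g$. In (2.2), take $\xi=g/\lambda$, $\Delta=W=I_p$ and $\Gamma^T\Gamma=hI_d$. Then (C.1)–(C.4) hold with a constant depending only on $q$.

This model has the canonical form (A.8) for the map $g$, with noise level $\lambda h^{-1/2}$. Lemma A.6 and monotonicity of $L_k$ in the noise level give
$$L_k\ge c\min\{1,\lambda h^{-1/2}/\beta_0\}^{k-q}\ge c'h^{-(k-q)/2}.\qquad∎$$

*Proposition 6.2 for $k<k_q$.* Here $k\le2q$ and $k\le q+2$, so Lemma A.6 applies. If $k\le q+1$, it gives $hL_k\to\infty$, while $hL_p\to V_d<\infty$. If $k=q+2$, it gives $\liminf hL_k\ge c/\beta^2$. By (A.11), we may choose $\gamma$ so that $V_d\le2q$. Since $\beta$ can be arbitrarily small, the supremum is infinite.

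*Proposition 6.2 for $k\ge k_q$.* Put $r=(d-q-1)/(k-q-1)$, and let $P$ be a uniformly distributed projection of rank $k$. We first carry out the real version of the calculation in Pakrooh et al. (2015).

If $H^TH=I_q$, rotational invariance shows that $\operatorname{tr}\{(H^TPH)^{-1}\}$ is distributed as $\operatorname{tr}\{\Omega_1^{-1}(\Omega_1+\Omega_2)\}$. Here $\Omega_1$ and $\Omega_2$ are independent standard $q\times q$ Wishart matrices with $k$ and $d-k$ degrees of freedom. The mean is
$$q+\frac{q(d-k)}{k-q-1}=qr.$$
By invariance, $\mathrm E\{(H^TPH)^{-1}\}$ is a multiple of the identity, so it equals $rI_q$. A change of basis gives $\mathrm E\{(H^TPH)^{-1}\}=r(H^TH)^{-1}$ for every $H$ of rank $q$. Thus $V_k\le\mathrm EV(P)=rV_d$, and Proposition 6.1 gives the upper bound.

For sharpness, fix $\delta>0$. By monotone convergence, there is a $\lambda>0$ such that
$$F(P,H)=\operatorname{tr}\{(H^TPH+\lambda I)^{-1}\}$$
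has mean at least $qr-\delta$ when $H$ is a uniformly distributed orthonormal $q$-frame. This mean does not depend on $P$. The function $F$ is continuous on a compact set, so the uniform law of large numbers supplies frames $H_1,\dots,H_\nu$, together spanning $\mathbb R^d$, with
$$\min_P\ \nu^{-1}\sum_jF(P,H_j)\ge qr-2\delta.$$
Apply Lemma A.5 with isometries whose linear parts are the $H_j$. The resulting model has $V_k\ge(1-\gamma)(qr-2\delta)$. By (A.11), $V_k/V_d$ can be made arbitrarily close to $r$. ∎

### A.5. Proof of Proposition 6.3

Taking $S=P/3$ shows that $V^*\le3V_3$. For the other inequality we use Gaussian rounding of the relaxation, in the spirit of Goemans and Williamson (1995).

Let $\operatorname{tr}S=1$ and $k=3$, and let $P$ be a projection of rank three whose range contains $\operatorname{span}(B)$. Fix $v$ with $x=v^TSv>0$. In the notation of (A.1), set
$$z=\frac{B\zeta}{\sqrt x\,\|\zeta\|^2}=\frac{Sv}{x}+\frac{B'\zeta}{\sqrt x\,\|\zeta\|^2}.$$
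Then $Pz=z$ and $v^Tz=1$, so $\|Pv\|^{-2}\le\|z\|^2$. Since $\mathrm E\|\zeta\|^{-2}=1$ in three dimensions,
$$\mathrm E\|z\|^2=\frac{\|Sv\|^2}{x^2}+\frac{1-\|Sv\|^2/x}{x}=\frac1x.$$
Apply this with $v=H(y)$, integrate over $y$ and minimize over $S$. This gives $V_3\le V^*$.

Next, parametrize the path of unit tangents by arc length as $u(s)$, $0\le s\le\Theta$, and extend it as a constant beyond each endpoint. Put
$$S=\frac1{\Theta+\pi}\int_{-\pi/2}^{\Theta+\pi/2}u(t)u(t)^T\,dt.$$
This matrix has trace one. The angle between $u(s)$ and $u(t)$ is at most $|s-t|$, so for $0\le s\le\Theta$,
$$u(s)^TSu(s)\ge\frac1{\Theta+\pi}\int_{-\pi/2}^{\pi/2}\cos^2t\,dt=\frac{\pi}{2(\Theta+\pi)}.$$
Hence $V^*\le(2+2\Theta/\pi)V_d$. The bound $V_3\le(d-2)V_d$ was proved in Section A.4 for $d>3$ and is trivial for $d=3$. Proposition 6.1 completes the proof. ∎
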